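\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\pn}[1]{\left( #1 \right)}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}
\title{Maintaining the Solution of an M-Matrix System under Entry Updates,\\ with Applications to Personalized PageRank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Personalized PageRank to a target node, Katz centrality and many other scores on a directed graph solve a linear system $Mx=b$ in which $M$ is an M-matrix. We study how to keep every coordinate of $x$ accurate to a factor $1+\epsilon$ while the entries of $M$ and $b$ change one at a time. Propagating changes along edges costs a factor polynomial in the length of the walks, which is $1/\alpha$ for teleport probability $\alpha$. Running a fast solver costs the size of the whole graph at every update.

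We give an algorithm whose cost is governed by how far the solution moves. If $M$ has at most $m$ nonzero entries, an update which takes $x$ to $x'$ costs amortized expected time
\[ m^{o(1)}\Big(1+\frac1\epsilon\sum_u (1+\deg u)\,\Big|\ln\frac{x'(u)}{x(u)}\Big|\Big). \]
We assume exact arithmetic, $b>0$, and polynomial bounds on $1/\epsilon$ and on the ratios $M(u,u)x(u)/b(u)$. The updates may be chosen adaptively. In particular, if the scores stay in a polynomial range, then $O(m)$ updates which all raise the scores, or all lower them, take total time $m^{1+o(1)}/\epsilon$. Also, on a graph with $n$ nodes and $m$ edges and for any $\alpha\ge m^{-O(1)}$, after $m^{1+o(1)}$ preprocessing we compute personalized PageRank to a random target with additive error $\epsilon$ in expected time $m^{o(1)}\frac{m}{n\epsilon}$.
\end{abstract}

\section{Note on Related Work}
The closest earlier algorithm is that of Li, Xu, Yang and Zhou \cite{li}. It computes personalized PageRank locally, with no polynomial dependence on $1/\alpha$, on a fixed undirected graph. From it and from Wei and Yang \cite{weiyang} we take three ideas: leaving residual behind at explored nodes to limit their number, charging work to nodes whose value doubles, and recursing on regions of smaller volume. What is new here is that the graph is directed, the system changes in both directions, and every coordinate has small relative error after every update.

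\section{Introduction}
The personalized PageRank $\pi(u,v)$ is the probability that a random walk from $u$, which stops before each step with probability $\alpha$, stops at $v$. Andersen et al.\ \cite{andersen} and Lofgren and Goel \cite{lg} compute $\pi(\cdot,v)$ by sending changes backwards along edges. The appeal of this method is that work is done only where scores change. For the same reason it is a standard way to repair the scores after the graph is modified \cite{zhang}.

The work is not actually proportional to the change, however. To guarantee error $\epsilon$, the method must forward changes as small as $\alpha\epsilon$, because errors add up along a walk of length $1/\alpha$. A node whose score moves by $\epsilon$ may therefore be processed $1/\alpha$ times. This is harmless for short walks. It is a serious loss when the walks are polynomially long, as in slowly absorbing Markov chains or in Katz centrality near the critical attenuation. Directed Laplacian solvers \cite{cohen} handle long walks, but they read the whole graph, so $m$ updates take time about $m^2$.

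We show that the work can be made proportional to the change, up to a subpolynomial factor, for long walks as well. Our algorithm keeps a second vector next to the scores, which records how strongly the graph depends on each node. It uses this vector to give each node its own threshold. Errors above the threshold are diluted over a region just large enough to hold them, and that region is found by a smaller copy of the same algorithm.

We write $\Gamma$ for the overhead. It is $m^{o(1)}$ when $1/\epsilon$ and the ratios $M(u,u)x(u)/b(u)$ are polynomially bounded. All times are expected numbers of exact arithmetic operations. Our results are as follows.
\begin{itemize}
\item Section \ref{sec:ineq} proves the inequality which justifies the thresholds. For PageRank it says that $\sum_u \pi(s,u)/\sum_{w}\pi(w,u)\le 1+\ln n$ for every source $s$ in every directed graph.

\item Section \ref{sec:alg} gives the algorithm, and Section \ref{sec:param} proves our main theorem. For M-matrix systems with $b>0$, a sequence of $k$ single-entry updates takes time
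\[ O\pn{\Gamma\pn{k+\frac{\Delta}{\epsilon}}} \]
after $O(m\Gamma)$ preprocessing. Here $\Delta$ is the total movement of $\ln x$, with nodes weighted by degree.

\item Section \ref{sec:mono} deduces total time $O(m\Gamma/\epsilon)$ for the incremental and the decremental problem, when the scores stay in a polynomial range. This covers Katz centrality under edge insertions or under edge deletions, and personalized PageRank to a target as edges are blocked. We know of no earlier almost-linear bound for either problem on directed graphs with long walks.

\item Section \ref{sec:avg} shows that, after preprocessing, a random target takes time $O\pn{\frac{\Gamma}{\epsilon}\frac mn}$. The bound of \cite{lg}, which needs no preprocessing, is $O\pn{\frac{1}{\alpha\epsilon}\pn{\frac mn+\log n}}$.

\item Section \ref{sec:ext} treats edge insertions and deletions which renormalize the walk. Each of these consists of several entry updates. We pay for the movement of all of them, which can exceed the net change in PageRank.
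\end{itemize}
These bounds are asymptotic, and we do not claim a speedup for constant $\alpha$.

\section{Related Work}
For constant $\alpha$ and without preprocessing, backward propagation is worst-case optimal \cite{wwwy}, and sorted adjacency lists improve its dependence on the degrees \cite{rbs}. The dependence on $\alpha$ has recently been reduced for fixed undirected graphs \cite{weiyang,cui,zhou,li}.

PageRank can be maintained by rerouting stored walks \cite{bahmani} or by propagation \cite{zhang}, in both cases with polynomial dependence on $1/\alpha$. Jayaram et al.\ \cite{jayaram} show that explicitly maintaining a multiplicative approximation of PageRank on directed graphs needs amortized time $\Omega(n^{1-\eta})$ for every $\eta>0$, because the vector can move that much. Dynamic matrix inversion \cite{sankowski} takes polynomial time per update. On undirected graphs, effective resistances can be maintained in sublinear time per update \cite{durfee}, and in almost-linear total time under insertions \cite{incres}. Entrywise approximation for fixed symmetric systems is studied in \cite{farfan}.

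Several of our tools are familiar. An M-matrix is scaled on both sides to make it diagonally dominant in \cite{ajss}. Following a solution in short steps while keeping certain products nearly constant is the method of primal-dual interior point algorithms. Our graded thresholds resemble those of sparse tables \cite{itai}. The proof of Theorem \ref{thm:ineq} uses Stampacchia's truncation method \cite{stampacchia}.

\section{Preliminaries}
Inequalities, absolute values and quotients of vectors are entrywise, and $\circ$ is the entrywise product. Let $M$ be a square matrix with positive diagonal part $D$, and let $Q=I-D^{-1}M$. We call $M$ an \emph{M-matrix} if $Q\ge0$ and $\sum_i Q^i$ converges. Then $M^{-1}=\sum_i Q^iD^{-1}\ge 0$. We put
\[ R(M)=\max_u M(u,u)M^{-1}(u,u)=\max_u\sum_i Q^i(u,u). \]
The series gives the following standard facts.
\begin{itemize}
\item[(M1)] Passing to a principal submatrix, or increasing an entry while keeping off-diagonal entries nonpositive, gives an M-matrix. It increases neither $R$ nor any entry of the inverse.
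\item[(M2)] Transposing, or scaling rows and columns by positive numbers, gives an M-matrix with the same $R$.
\item[(M3)] If the row sums are nonnegative, then $M^{-1}(s,u)\le M^{-1}(u,u)$, since the ratio is the probability that the substochastic walk $Q$ from $s$ visits $u$. By transposition, nonnegative column sums give $M^{-1}(u,s)\le M^{-1}(u,u)$.
\end{itemize}

We call the indices of $M$ nodes. Let $c(u)$ be one plus the number of nonzero off-diagonal entries in row $u$ and column $u$. An \emph{update} changes one entry of $M$ or $b$, and it may depend on the earlier output of the algorithm. We are given $\epsilon\in(0,1]$, a size bound $N\ge2$ and a number $U\ge\max(16,N,1/\epsilon)$. We assume that, initially and after each update, $M$ is an M-matrix, $b>0$, and $x=M^{-1}b$ satisfies
\begin{equation}\label{eq:assume}
\sum_u c(u)\le N,\qquad M(u,u)\,x(u)\le U\,b(u)\quad\text{for all }u.
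\end{equation}
Since $x(u)\ge M^{-1}(u,u)b(u)$, this implies $R(M)\le U$. Except in preprocessing, we use the second condition only through this consequence.

The \emph{movement} of an update which takes $x$ to $x'$ is
\[ \sum_u c(u)\,\abs{\ln x'(u)-\ln x(u)}, \]
where $c(u)$ is the larger of its values before and after the update. Our overhead is
\[ \Gamma=(\log U)^{O(1)}\exp\pn{O\pn{\sqrt{\log N\,\log\log U}}}, \]
which is $N^{o(1)}$ when $U\le N^{O(1)}$.

We need one outside result. An Eulerian Laplacian is a matrix with nonpositive off-diagonal entries and zero row and column sums.
\begin{thm}[{Cohen et al.\ \cite[Corollary 1.2]{cohen}}]\label{thm:solver}
Let $\mathcal L$ be the Eulerian Laplacian of a strongly connected graph, with $\ell$ nonzero entries. Let $r\perp\one$ and $0<\eta<1/2$. In time $O(\ell\log^{O(1)}\ell\,\log(1/\eta))$ one can compute a vector $z$ which with high probability satisfies $\norm{z-\mathcal L^\dagger r}\le\eta\norm{\mathcal L^\dagger r}$ in the seminorm defined by $(\mathcal L+\mathcal L^T)/2$.
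\end{thm}

Suppose $B$ is an M-matrix with $\ell\le U$ nonzero entries, each of magnitude at most $U^{O(1)}$, and with row and column sums at least $U^{-O(1)}$. One extra row and column turn $B$ into an Eulerian Laplacian. On vectors which vanish at the extra index, its seminorm is within a factor $U^{O(1)}$ of the $\ell_1$ norm. So for any $r$ and any $\eta\ge U^{-O(1)}$ we can find $z$ with $\norm{Bz-r}_1\le\eta\norm r_1$. We check this inequality and repeat if it fails. The resulting routine, \textsc{Solve}, is always correct and takes expected time $\ell\log^{O(1)}U$. It is our only use of randomness.

\section{An Inequality for Personalized PageRank}\label{sec:ineq}
If residuals $r$ are left unpropagated, the error in the scores is $M^{-1}r$. The next theorem describes residuals which are safe to leave, however long the walks are.

\begin{thm}\label{thm:ineq}
Let $A$ be an M-matrix with nonnegative row sums and with positive column sums $q=A^T\one$. Then for every $s$,
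\[ (A^{-1}q)(s)\le 1+\ln\frac{\norm q_1}{q(s)}. \]
\end{thm}
\begin{proof}
Let $f=A^{-1}q\ge0$. For $t\ge0$ put $S=\{u:f(u)>t\}$, $g=\max(f-t,0)$ and $F(t)=q^Tg$. For $u\notin S$ we have $(Ag)(u)\le0$. For $u\in S$, the vector $f-g=\min(f,t)$ takes its maximum value $t$ at $u$. Hence $(A(f-g))(u)$ is at least $t$ times a row sum, which is nonnegative. Therefore
\[ F(t)=\one^TAg\le\sum_{u\in S}(Ag)(u)\le\sum_{u\in S}(Af)(u)=\sum_{u\in S}q(u)=-F'(t), \]
where $F'$ is the right derivative. This gives $F(0)\le\norm q_1$ and then $F(t)\le e^{-t}\norm q_1$. If $f(s)\le1$ there is nothing to prove. Otherwise $q(s)\le F(f(s)-1)\le e^{1-f(s)}\norm q_1$.
\end{proof}

For example, let $P$ be a transition matrix, $y(u)=\frac1\alpha\sum_w\pi(w,u)$ and $A=\diag(y)(I-(1-\alpha)P)$. Then $q=\one$, and we obtain
\[ \sum_u\frac{\pi(s,u)}{\sum_w\pi(w,u)}\le1+\ln n. \]
So the uniform threshold $\alpha\epsilon$ of \cite{lg} can be replaced by $\epsilon/(y(u)(1+\ln n))$. Moreover, $y^Tr$ is exactly the total amount by which nonnegative residuals $r$ will move the scores. Thus one unit of movement can fill at most $(1+\ln n)/\epsilon$ nodes to their thresholds. It remains to find these nodes quickly, and to keep $y$ current as the system changes.

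\section{The Algorithm}\label{sec:alg}
We fix the parameters
\[ L=\lceil\log_2U\rceil+3,\quad \beta=\frac1{8L},\quad \gamma=\frac\beta4,\quad \omega=\frac{4L}\gamma,\quad \delta=\frac{\epsilon}{\omega^2},\quad K=2^{\lceil\sqrt{\log_2N\log_2L}\,\rceil}. \]
Recursive copies have their own size bound $N$ and use $\epsilon=1$, but they inherit $U$ and $K$. Let $J$ be the largest nonnegative integer with $136\cdot2^J\le N/K$, or $0$ if there is none. Note that $J\le L$.

The algorithm stores two positive vectors, the estimate $h$ of $x$ and a weight vector $y$. They determine
\[ A=\diag(y)\,M\diag(h),\qquad p=y\circ(Mh-b),\qquad q=h\circ(M^Ty). \]
Entries of $A$ are computed when needed. Its row sums are $p+y\circ b$ and its column sums are $q$. We aim for $p=\delta c$ and $q=c$, and we store the errors
\[ E_1=p/\delta-c,\qquad E_2=\omega(q-c). \]
The state is \emph{valid} if $\abs{E_1},\abs{E_2}\le c/2$. A priority queue holds the pairs $(i,u)$ with priority $\abs{E_i(u)}/c(u)$. For each level $j=0,\dots,J$ we have a threshold $\tau_j=\frac14-j\beta\ge\frac18$, and we store the total excess over it,
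\[ X_j=\sum_{i=1}^2\sum_u\max\big(\abs{E_i(u)}-\tau_jc(u),\,0\big). \]
The invariant is that $X_j\le2^j\beta$ for every $j$.

An update is carried out in small \emph{steps}, during which $h$ and $y$ stay fixed. A step changes
\[ M(u,w)\text{ by at most }\frac{\beta\delta}{2y(u)h(w)},\quad\text{or } b(u)\text{ by at most }\frac{\beta\delta}{2y(u)},\quad\text{or } c(u)\text{ by at most }\frac{\beta}{\omega+2}. \]
Changing $M(u,w)$ by $t$ changes $p(u)$ and $q(w)$ by $t\,y(u)h(w)$ and nothing else. Changing $b(u)$ by $t$ changes only $p(u)$, by $-t\,y(u)$. Since $\omega\le1/\delta$, a step of any of the three kinds raises each $X_j$ by at most $\beta$.

Steps on $c$ let it follow the degrees. We raise $c(u)$ and $c(w)$ before creating an off-diagonal entry $M(u,w)$, and we lower them after removing one. We also allow an isolated node to be added, and count this as a step. Such a node gets $y(u)=(1-\delta)/b(u)$ and $h(u)=1/(M(u,u)y(u))$, so both of its errors are zero.

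The procedure is shown in Algorithm \ref{alg}. In a repair, \textsc{Find}$(B,a)$ returns a vector $z$ with
\begin{equation}\label{eq:find}
\abs{a-Bz}\le\frac\beta4c,\qquad \norm{a-Bz}_1\le(1+\gamma)\norm a_1.
\end{equation}
At level $J$ it is \textsc{Solve}. At the other levels it is the local routine of Section \ref{sec:spread}.

\begin{algorithm}[t]
\caption{Processing an update.}\label{alg}
\begin{algorithmic}
\While{the update is unfinished}
  \State take the largest allowed step towards the new value
  \While{$X_j>2^j\beta$ for some $j$}
    \State \Call{Repair}{$j$} for the largest such $j$
  \EndWhile
\EndWhile
\Statex
\Procedure{Repair}{$j$}
  \If{$j=J$}
    \State $a_1=E_1$, $a_2=E_2$
  \Else
    \State $a_1=a_2=0$
    \For{each $(i,u)$ with priority above $\tau_{j+1}+\beta/4$}
      \State $a_i(u)=\sign(E_i(u))\,\big(\abs{E_i(u)}-\tau_{j+1}c(u)\big)$
    \EndFor
  \EndIf
  \State $z=$ \Call{Find}{$A,a_1$}; \ $h=h\circ(\one-\delta z)$
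  \State $z=$ \Call{Find}{$A^T,a_2$}, using the new $h$; \ $y=y\circ(\one-z/\omega)$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{Error Analysis}
By (M1), the matrices met in the middle of an update are M-matrices with $R\le U$. In a valid state, $q$ and $p/\delta$ lie between $c/2$ and $3c/2$. So $A$ has row sums at least $\delta/2$ and column sums at least $1/2$. Theorem \ref{thm:ineq}, the bound $1+\ln(3N)\le L$ and the identity $A^{-T}q=\one$ give
\begin{equation}\label{eq:two}
A^{-1}c\le2L\,\one,\qquad A^{-T}c\le2\cdot\one.
\end{equation}
By (M2) and (M3), $1=\sum_sq(s)A^{-1}(s,u)\le2NU/A(u,u)$. Hence the entries of $A$ have magnitude at most $2U^2$, and \textsc{Solve} applies to $A$ and $A^T$.

\begin{thm}[Correctness]\label{thm:correct}
In a valid state, $x\le h\le(1+\epsilon)x$ and $y\le2M^{-T}(c/x)$.
\end{thm}
\begin{proof}
We have $h-x=M^{-1}(p/y)$, so $(h-x)/h=A^{-1}p$. By \eqref{eq:two} its entries lie between $0$ and $3\delta L\le\epsilon/2$. The first claim follows. For the second, $y=M^{-T}(q/h)$ and $q/h\le2c/x$.
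\end{proof}

We must show that the state stays valid. Correcting $h$ disturbs $E_2$, and correcting $y$ disturbs $E_1$. The choice of $\omega$ and $\delta$ makes both effects small, entrywise and in total.

\begin{lem}\label{lem:cross}
Let the state be valid, and let $\abs{Bz}\le c$. If $B=A$, replacing $h$ by $h\circ(\one-\delta z)$ subtracts $Bz$ from $E_1$. If $B=A^T$, replacing $y$ by $y\circ(\one-z/\omega)$ subtracts $Bz$ from $E_2$. In both cases the replaced vector stays positive, and the other error changes by a vector $g$ with $\abs g\le\gamma c$ and $\norm g_1\le\gamma\norm{Bz}_1$.
\end{lem}
\begin{proof}
In the first case $p$ becomes $p-\delta Az$ and $q$ becomes $q\circ(\one-\delta z)$. Thus $\abs g=\omega\delta\,q\circ\abs z\le q\circ\abs z/\omega$. By \eqref{eq:two} we have $\abs z\le2L\one$. Also $q^T\abs z\le q^TA^{-1}\abs{Az}=\norm{Az}_1$.

In the second case $q$ becomes $q-A^Tz/\omega$ and $p$ becomes $p\circ(\one-z/\omega)$. Thus $\abs g\le2c\circ\abs z/\omega$. By \eqref{eq:two} we have $\abs z\le2\cdot\one$ and $c^T\abs z\le(A^{-1}c)^T\abs{A^Tz}\le2L\norm{A^Tz}_1$.

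All claims now follow from $q\le2c$, $\omega=4L/\gamma$ and $\delta\le1/\omega^2$.
\end{proof}

\begin{lem}\label{lem:repair}
Suppose $\abs{E_1},\abs{E_2}\le3c/8$ when Algorithm \ref{alg} calls \textsc{Repair}$(j)$. Then the state is valid at both calls of \textsc{Find}. Afterwards $X_0=\dots=X_j=0$, and each $X_l$ with $l>j$ has grown by at most $2\beta\cdot2^j\beta$.
\end{lem}
\begin{proof}
We have $\abs{a_i}\le3c/8$, so \eqref{eq:find} gives $\abs{Bz}\le c$ in both calls. Write $a_i'=a_i-Bz$. By construction $\abs{E_i-a_i}\le(\tau_j-3\beta/4)c$. By Lemma \ref{lem:cross}, after $h$ is changed we have $\abs{E_1}\le c/4$ and $\abs{E_2}\le(3/8+\gamma)c$. So the state is valid, and the lemma applies to the second call too.

In terms of the errors before the repair, the final errors are $(E_i-a_i)+a_i'+g_i$, where $\abs{a_i'},\abs{g_i}\le\beta c/4$. They are at most $\tau_jc$ in magnitude, which gives $X_0=\dots=X_j=0$.

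Now let $j<l\le J$ and $\mu=\norm{a_1}_1+\norm{a_2}_1$. Since $\tau_l\le\tau_{j+1}$, subtracting the $a_i$ lowers $X_l$ by exactly $\mu$. Adding the $a_i'$ raises it by at most $(1+\gamma)\mu$. Adding the $g_i$ raises it by at most $3\gamma\mu$, because $\norm{Bz}_1\le3\norm{a_i}_1$. As $j$ is the largest violated level, $\mu\le X_{j+1}\le2^{j+1}\beta$. The net growth is at most $4\gamma\mu\le2\beta\cdot2^j\beta$.
\end{proof}

Before a step $X_0\le\beta$. So throughout the step $X_0\le2\beta$, and $\abs{E_i}\le c/4+2\beta\one\le3c/8$. After any repair $X_0=0$. Hence Lemma \ref{lem:repair} always applies, and the state is always valid. The repairs which follow one step have increasing levels, so the inner loop ends.

\subsection{Spreading an Error Locally}\label{sec:spread}
We now implement \textsc{Find} below level $J$. We may assume by induction on $N$ that the algorithm is correct for size bounds up to $N/K$. The base case is $J=0$, where only \textsc{Solve} is used.

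\begin{lem}\label{lem:spread}
Let the state be valid, $B\in\{A,A^T\}$ and $2\le\ell\le N/K$. Let $r\ge0$ have at most $\ell$ nonzero entries and $\norm r_1\le\ell$. We can find $z$ with
\[ \sum_{u:z(u)\ne0}c(u)\le\ell,\qquad\abs{r-Bz}\le17c,\qquad\norm{r-Bz}_1\le(1+\gamma)\norm r_1. \]
This takes expected time $\ell L^{O(1)}$, plus the time of one initially empty copy of the algorithm with size bound $\ell$. The copy receives $O(\ell L)$ node additions and updates, of total movement $O(\ell L)$.
\end{lem}
\begin{proof}
We grow a set $S$, initially empty, whose nodes have drain rates $\lambda(u)>0$. Let $\Lambda=\diag(\lambda)$, and let the copy follow the solution $\xi$ of
\begin{equation}\label{eq:drain}
(B_{SS}+\Lambda)\,\xi=(r+c)_S.
\end{equation}
Every change we make will raise $\xi$. The copy supplies $\hat\xi$ with $\xi\le\hat\xi\le2\xi$. We keep a rounded value $\zeta(u)$, initially $0$, and reset it to $\hat\xi(u)/2$ whenever $\hat\xi(u)>4\zeta(u)$. Then $\zeta\le\xi\le4\zeta$, and each reset at least doubles $\zeta(u)$. We apply two rules for as long as either is applicable.
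\begin{itemize}
\item If $u\notin S$ and $r(u)+\sum_{w\in S}\abs{B(u,w)}\zeta(w)>4c(u)$, add $u$ to $S$ with $\lambda(u)=B(u,u)$. In the copy, add $u$ as an isolated node and then insert its off-diagonal entries one by one.
\item If $u\in S$ and $\lambda(u)\zeta(u)>4c(u)$, halve $\lambda(u)$.
\end{itemize}
By (M1) and (M2), these changes raise $\xi$, and the copy always holds an M-matrix with $R\le U$.

After either rule is applied to $u$ we have $\lambda(u)\xi(u)\ge2c(u)$. For the first rule this follows from row $u$ of \eqref{eq:drain}, and for the second from $\zeta\le\xi$. Since $\xi$ only grows, the inequality holds on all of $S$ after each rule. The column sums of $B_{SS}$ are nonnegative, so adding the rows of \eqref{eq:drain} gives
\[ 2\sum_{u\in S}c(u)\le\sum_{u\in S}\lambda(u)\xi(u)\le\ell+\sum_{u\in S}c(u). \]
Thus $\sum_{u\in S}c(u)\le\ell$, and the copy respects its size bound.

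From the moment $u$ is added, $\xi(u)\ge1/(2B(u,u))$. By (M1) and (M3),
\[ \xi(u)\le B^{-1}(u,u)\,\norm{(r+c)_S}_1\le\frac{2\ell U}{B(u,u)}. \]
So $\ln\xi(u)$ moves by $O(L)$ in total, and $\zeta(u)$ is reset $O(L)$ times. Also $\lambda(u)\ge2/\xi(u)\ge B(u,u)/(\ell U)$ after each rule, so $\lambda(u)$ is halved $O(L)$ times. This proves the claims about the copy. We keep the sums in the first rule current by scanning column $w$, in time $O(c(w)L)$, whenever $\zeta(w)$ is reset. The total for this is $\ell L^{O(1)}$.

Now suppose neither rule applies. For a vector $\rho$ supported on $S$, let $Z(\rho)=(B_{SS}+\Lambda)^{-1}\rho$, extended by zero. If $\rho\ge0$, then $\rho-BZ(\rho)$ equals $\Lambda Z(\rho)$ on $S$ and is nonnegative elsewhere. Its sum is at most $\norm\rho_1$, because $B$ has nonnegative column sums. By linearity, $\norm{BZ(\rho)}_1\le2\norm\rho_1$ for every $\rho$.

Put $z^*=Z(r_S)$. Then $r-Bz^*\ge0$ and $\norm{r-Bz^*}_1\le\norm r_1$. Since $z^*\le\xi\le4\zeta$ on $S$ and neither rule applies, $r-Bz^*\le16c$. Finally, run \textsc{Solve} on $B_{SS}+\Lambda$ and $r_S$ with $\eta=\gamma/(2U)$. Its output $z$ satisfies
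\[ \norm{B(z-z^*)}_1\le2\eta\norm r_1\le\min(1,\gamma\norm r_1), \]
which gives the stated bounds.
\end{proof}

In a repair at level $j<J$, the vector $a=a_i$ has $\norm a_1\le2^{j+1}\beta$, and its nonzero entries have magnitude at least $\beta/4$. We apply Lemma \ref{lem:spread} to the positive and negative parts of $136a/\beta$, with $\ell=136\cdot2^{j+1}\le N/K$. The difference of the two outputs, multiplied by $\beta/136$, satisfies \eqref{eq:find}. Because of the bound on its support, we can update $h$, $y$, the errors, the queue and all $X_l$ in time $\ell L^{O(1)}$.

\subsection{Parameterized Running Time}\label{sec:param}
\begin{thm}\label{thm:main}
Let $M$ be an M-matrix and $b>0$, with \eqref{eq:assume} holding initially and after each update. After preprocessing in expected time $O(N\Gamma)$, the algorithm explicitly maintains $h$ with $x\le h\le(1+\epsilon)x$. The first $k$ updates take expected time
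\[ O\pn{\Gamma\pn{k+\frac\Delta\epsilon}}, \]
where $\Delta$ is the sum of their movements. The updates may be chosen adaptively, in which case $\Delta$ is replaced by its expectation.
\end{thm}
\begin{proof}
Accuracy is Theorem \ref{thm:correct}. We count steps, then repairs, and then describe the preprocessing.

\emph{Steps.} While an entry is being changed, $c$ is fixed. Put $\Phi=\sum_sc(s)\ln x(s)$ and $\nu=M^{-T}(c/x)$. All coordinates of $x$ move in the same direction, so the movement of the update is the absolute change in $\Phi$. Differentiating $x=M^{-1}b$ gives
\[ \frac{\partial\Phi}{\partial M(u,w)}=-\nu(u)x(w),\qquad\frac{\partial\Phi}{\partial b(u)}=\nu(u). \]
The state is valid at every point of a step, so $\nu\ge y/2$ and $x\ge h/2$ throughout. A step of full length therefore changes $\Phi$ by at least $\beta\delta/8$, and only the last step can be shorter. Adjusting $c$ takes $O(\omega/\beta)$ further steps per update. Hence the number of steps is
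\begin{equation}\label{eq:steps}
T\le L^{O(1)}(k+\Delta/\epsilon).
\end{equation}

\emph{Repairs.} Suppose all $X_j$ are zero at the start, and let $n_j$ be the number of repairs at level $j$. Before each of them, $X_j$ has climbed from $0$ to more than $2^j\beta$. It grows only through steps and through repairs at lower levels. By Lemma \ref{lem:repair},
\[ n_j2^j\le T+2\beta\sum_{l<j}n_l2^l. \]
By induction, $n_j2^j\le(1+2\beta)^jT\le2T$.

Let $f(N)$ be the worst amortized expected time per step for size bounds up to $N$. A repair at level $J$ takes time $NL^{O(1)}$, and $N\le272K\cdot2^J$. A repair at level $j<J$ takes time $2^jL^{O(1)}f(N/K)$, by Lemma \ref{lem:spread} and by \eqref{eq:steps} for the copy. Summing over the levels,
\[ f(N)\le L^{O(1)}\big(K+f(N/K)\big), \]
where the last term is absent if $J=0$. Thus $f(N)\le K\,L^{O(1+\log N/\log K)}=O(\Gamma)$. The counts of steps and repairs hold for every outcome of the random choices, so adaptivity does not affect them.

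\emph{Preprocessing.} Start with $\delta=1/\omega^2$. Add all nodes as isolated nodes, and then insert the off-diagonal entries. Each $x(u)$ rises from $b(u)/M(u,u)$ by a factor of at most $U$, by \eqref{eq:assume}. The movement is at most $N\ln U$, so this takes time $O(N\Gamma)$.

Now call \textsc{Repair}$(J)$. By the proof of Lemma \ref{lem:repair}, it leaves $\abs{E_i}\le\beta c/2$. We can then divide $\delta$ by a factor of up to $9/8$, which keeps $\abs{E_i}\le3c/8$, and call \textsc{Repair}$(J)$ again. After $O(L)$ rounds, $\delta=\epsilon/\omega^2$ and all $X_j$ are zero.
\end{proof}

\subsection{Incremental and Decremental Running Time}\label{sec:mono}
\begin{thm}\label{thm:mono}
In the setting of Theorem \ref{thm:main}, suppose that $1/U\le x(u)\le U$ throughout. Suppose also that the $k$ updates all raise $x$ or all lower it. Then the total expected time, with preprocessing, is $O(\Gamma(k+N/\epsilon))$.
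\end{thm}
\begin{proof}
The set of nonzero entries only grows or only shrinks, so the largest values taken by the $c(u)$ sum to at most $N$. Each $\ln x(u)$ is monotone and has range at most $2\ln U$. Hence $\Delta\le2N\ln U$.
\end{proof}

Let $W$ be the adjacency matrix of a directed graph with $n$ nodes and at most $m\ge n$ edges, so that we can take $N=3m$. Katz centrality with attenuation $\kappa$ is the case $M=I-\kappa W$, $b=\one$. Suppose its series converges, and its values and $1/\epsilon$ are polynomially bounded. Then it can be maintained under insertions, or under deletions, in total time $m^{1+o(1)}/\epsilon$.

For personalized PageRank, assume that every out-degree $d(u)$ is positive. Choose a floor $\theta\in(0,1]$ and put
\begin{equation}\label{eq:ppr}
M=\diag(d)-(1-\alpha)W,\qquad b(u)=\alpha\,d(u)\,\big(\theta+[u=v]\big).
\end{equation}
Then $x=\pi(\cdot,v)+\theta\one$, and $U=O(m+1/\epsilon+1/(\alpha\theta))$ suffices.

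To \emph{block} an edge means to discard all walks which use it, as one might do with links found to be spam. This removes the edge from $W$ and leaves $d$ alone. Now $x$ lies between $\pi(\cdot,v)$ and $\pi(\cdot,v)+\theta\one$, where $\pi$ counts only the remaining walks, and $\alpha\theta\le x(u)\le2$. So under any sequence of blockings, or any sequence of unblockings, we maintain
\[ \pi(u,v)\le h(u)\le(1+\epsilon)(\pi(u,v)+\theta)\quad\text{for all }u \]
in total time $O(m\Gamma/\epsilon)$. The parameters $\alpha$ and $\theta$ enter only through $\Gamma$. The next edge to block may be chosen from the current estimates.

\medskip\noindent{\bf Comparison with the cost of writing the output.}
Suppose the degrees are bounded, and all updates move the coordinates in one direction, each time by a factor of at most $1+\epsilon$. An estimate remains accurate only while $x(u)$ varies by a factor of at most $1+\epsilon$. So any algorithm which stores its estimates explicitly must write $\Omega(\Delta/\epsilon)-O(n)$ values. On such sequences the term $\Gamma\Delta/\epsilon$ is optimal up to the factor $\Gamma$.

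\subsection{Average Running Time}\label{sec:avg}
Choosing a target is itself an update of $b$. This gives a bound for the problem studied in \cite{lg}.

\begin{thm}\label{thm:avg}
Let a directed graph with positive out-degrees, $\alpha$ and $\epsilon$ be given, and take $U=O(m+1/\epsilon+1/\alpha)$. After preprocessing in expected time $O(m\Gamma)$, for any target $v$ we can compute a sparse vector within $\epsilon$ of $\pi(\cdot,v)$ in every coordinate, in expected time
\[ O\Big(\Gamma\Big(1+\frac1\epsilon\sum_uc(u)\pi(u,v)\Big)\Big). \]
For a uniformly random target the expected time is $O\pn{\frac\Gamma\epsilon\frac mn}$.
\end{thm}
\begin{proof}
Preprocess \eqref{eq:ppr} with $\theta=1$, no target and accuracy $\epsilon/2$, so that $x=\one$. Given $v$, double $b(v)$. Now $x=\one+\pi(\cdot,v)$, and the movement is at most $\sum_uc(u)\pi(u,v)$.

Report $h(u)-1$ for each $u$ whose estimate changed. The error is at most $\epsilon$ because $x(u)\le2$. Every other node has $x(u)\le h(u)\le1+\epsilon/2$, so the estimate $0$ is accurate there. Then undo all writes, so that Theorem \ref{thm:main} applies to each query separately.

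For the average we use $\sum_v\pi(u,v)=1$, as in \cite{lg}. It gives $\frac1n\sum_v\sum_uc(u)\pi(u,v)\le3m/n$.
\end{proof}

\subsection{Extension to Updates which Renormalize the Walk}\label{sec:ext}
Inserting an edge $(u,w)$ in the usual sense also changes $d(u)$. In \eqref{eq:ppr} we do this with three updates. We raise $M(u,u)$ by $1$, then raise $b(u)$, and then lower $M(u,w)$ by $1-\alpha$. A deletion reverses these. We assume that out-degrees stay positive and that there are at most $m$ edges.

Let $x$ and $x'$ be the solutions without and with the edge, and let $x^-$ be the solution after the first of the three updates. The first update lowers the solution and the other two raise it, so \eqref{eq:assume} holds throughout once $U\ge4/(\alpha\theta)$. By Theorem \ref{thm:main}, under any mixture of insertions and deletions we maintain every $\pi(s,v)$ with error at most $\epsilon(\pi(s,v)+\theta)$. The amortized expected time per edge is
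\[ O\Big(\Gamma\Big(1+\frac1\epsilon\sum_sc(s)\Big(\ln\frac{x(s)}{x^-(s)}+\ln\frac{x'(s)}{x^-(s)}\Big)\Big)\Big). \]
The same bound holds for global PageRank with relative error $\epsilon$. There we use the transposed matrix, $b=\frac\alpha n\one$ and $U\ge2n/\alpha$, and the PageRank of $s$ is $d(s)x(s)$.

This bound measures how much of the score is rerouted by the edge. It can be large even when $x'$ is close to $x$, for instance when the edge carries many walks far from the target. We do not know whether renormalizing updates can be charged only for the net change from $x$ to $x'$.

\begin{thebibliography}{19}

\bibitem{ajss}
A.~Ahmadinejad, A.~Jambulapati, A.~Saberi, and A.~Sidford.
Perron--Frobenius theory in nearly linear time: positive eigenvectors, M-matrices, graph kernels, and other applications. In {\em SODA}, 2019.

\bibitem{andersen}
R.~Andersen, C.~Borgs, J.~Chayes, J.~Hopcroft, V.~Mirrokni, and S.-H. Teng.
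Local computation of PageRank contributions. In {\em WAW}, 2007.

\bibitem{bahmani}
B.~Bahmani, A.~Chowdhury, and A.~Goel.
Fast incremental and personalized PageRank. {\em PVLDB}, 4(3):173--184, 2010.

\bibitem{cohen}
M.~B. Cohen, J.~Kelner, R.~Kyng, J.~Peebles, R.~Peng, A.~B. Rao, and A.~Sidford.
Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations. In {\em FOCS}, 2018. arXiv:1811.10722.

\bibitem{cui}
G.~Cui, Z.~Wei, and M.~Yang.
Revisiting local push: faster algorithms and optimal query complexity for PageRank and effective resistance. arXiv:2609.12076, 2026.

\bibitem{durfee}
D.~Durfee, Y.~Gao, G.~Goranci, and R.~Peng.
Fully dynamic spectral vertex sparsifiers and applications. In {\em STOC}, 2019.

\bibitem{farfan}
A.~Farfan, M.~Ghadiri, and J.~Yang.
Entrywise approximate solutions for SDDM systems in almost-linear time. arXiv:2511.16570, 2025.

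\bibitem{incres}
Incremental all-pairs effective resistance in almost-linear time. arXiv:2612.24247, 2026.

\bibitem{itai}
A.~Itai, A.~G. Konheim, and M.~Rodeh.
A sparse table implementation of priority queues. In {\em ICALP}, 1981.

\bibitem{jayaram}
R.~Jayaram, J.~{\L}acki, S.~Mitrovi\'c, K.~Onak, and P.~Sankowski.
Dynamic PageRank: algorithms and lower bounds. In {\em ICALP}, 2024.

\bibitem{li}
R.-H. Li, Q.~Xu, Y.~Yang, and J.~Zhou.
Nearly optimal personalized PageRank computation. arXiv:2610.06959, 2026.

\bibitem{lg}
P.~Lofgren and A.~Goel.
Personalized PageRank to a target node. arXiv:1304.4658, 2013.

\bibitem{sankowski}
P.~Sankowski.
Dynamic transitive closure via dynamic matrix inverse. In {\em FOCS}, 2004.

\bibitem{stampacchia}
G.~Stampacchia.
Le probl\`eme de Dirichlet pour les \'equations elliptiques du second ordre \`a coefficients discontinus. {\em Ann. Inst. Fourier}, 15(1):189--257, 1965.

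\bibitem{rbs}
H.~Wang, Z.~Wei, J.~Gan, S.~Wang, and Z.~Huang.
Personalized PageRank to a target node, revisited. In {\em KDD}, 2020.

\bibitem{wwwy}
H.~Wang, Z.~Wei, J.-R. Wen, and M.~Yang.
Revisiting local computation of PageRank: simple and optimal. In {\em STOC}, 2024.

\bibitem{weiyang}
Z.~Wei and M.~Yang.
A simple active-set method for PageRank-based local graph clustering. arXiv:2608.16339, 2026.

\bibitem{zhang}
H.~Zhang, P.~Lofgren, and A.~Goel.
Approximate personalized PageRank on dynamic graphs. In {\em KDD}, 2016.

\bibitem{zhou}
B.~Zhou.
Accelerated local algorithms for personalized and regularized PageRank. arXiv:2609.14918, 2026.

\end{thebibliography}
\end{document}
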